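# Resilient Distributed Optimization with Pooled Trust Observations: A Minimum-Cut Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study agents that minimize the average of their objective functions in a network with any number of malicious agents, aided by noisy observations of trust. Yemini, Nedić, Goldsmith and Gil bounded the mean squared error after $T$ rounds by $O(1/T)$. Later work obtained a geometric rate, limited by the information that a single link provides. We show that the observations of different links can be pooled, although malicious agents take part in the pooling. Our protocol attains the error exponent $\min\{rI,\,1/(4D\sqrt\kappa)\}$, where $I$ is the worst-case Chernoff information of one observation, $r$ is a minimum cut of the network, $D$ is the diameter of the legitimate subgraph, and $\kappa$ is the condition number. The agents need not know $r$, $I$ or $D$. A converse shows that no protocol can guarantee an exponent above $rI$. Thus the exponent is exactly optimal whenever the first term is the smaller one.

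## I. Introduction

A single malicious agent can steer a standard distributed optimization method to a point of its choice. In cyberphysical systems, however, the physical signal that carries a message also carries evidence about its sender [1]. Such stochastic observations of trust make consensus [2] and exact optimization [3] possible even against a malicious majority.

We ask how fast the error can decay in this model. An agent that judges a neighbor by its own observations is limited by the evidence on one link. The network holds far more evidence, but that evidence must travel through agents whose legitimacy is itself in doubt.

### A. Related work

The main result of Yemini et al. [3, Theorem 5] bounds the mean squared error of a trust-weighted projected gradient method by $O(1/T)$.

The strongest subsequent result that we know is the Resilient Projected Push-Pull method of Dayı et al. [4], which builds on the learning protocol of [5]. It converges geometrically in expectation, and it also covers directed graphs and unbounded constraint sets. Two features limit its guarantee. First, the contraction factor in its nominal analysis [4, Theorem 1] is at least $1-1/(|\mathcal L|^{3/2}\kappa)$, where $|\mathcal L|$ is the number of legitimate agents. Second, as in [2], [3], an agent classifies each in-neighbor from its own observations only. In the worst case, the misclassification probability then has exponent at most $I$, however well connected the network is.

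The closest work on pooling is Crowd Vetting [6]. It takes a majority vote among the trusted common neighbors of two agents, so its gain relies on triangles in the graph. Corruption detection on expanders [7], [8] uses a central observer and a truthful majority.

We borrow several tools. Limiting an attacker by a cut is the idea behind flow-based trust metrics [9], and a related effect appears in total variation consensus [10]. Our voting procedure adapts the push-relabel method of Goldberg and Tarjan [11]. The optimization step is a known feasible variant of Nesterov's method [12], [13], run on a spanning tree as in [14]. The converse is a two-point testing argument in the spirit of [15].

### B. Paper contribution

1. We show that a push-relabel vote reaches the correct decision within $4n^2$ rounds under a cut condition, where $n$ is the number of agents. Malicious agents may inject flow, absorb flow and misreport their state (Proposition 1).
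2. We replace the $O(1/T)$ bound of [3] by $O(Te^{-\theta T})$, with $\theta=\min\{rI,1/(4D\sqrt\kappa)\}$ (Theorem 2). In the setting of [3], this improves on both limitations of [4].
3. If a lower bound $\lambda_0$ on the edge connectivity of the legitimate subgraph is known, we obtain $\lambda_0I$ in place of $rI$, however the malicious agents are attached (Theorem 3).
4. We prove that the terms $rI$ and $\lambda_0I$ are optimal, including their constants (Theorem 4 and Corollary 2).

### C. Paper organization

Section II gives the model and Section III the protocol. Section IV analyzes the classification of neighbors. Section V treats almost sure convergence, and Section VI the expected rate. Section VII proves the converse, and Section VIII concludes.

## II. Problem Formulation

The agents are the vertices of an undirected graph $\mathbb G$ on $\mathbb V=\{1,\dots,n\}$, and $\mathcal N_i$ is the set of neighbors of $i$. An unknown partition $\mathbb V=\mathcal L\cup\mathcal M$ divides them into legitimate and malicious agents. The legitimate agents seek

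$$x^\star_{\mathcal L}=\arg\min_{x\in\mathcal X}f(x),\qquad f=\frac1{|\mathcal L|}\sum_{i\in\mathcal L}f_i,$$

where only agent $i$ knows $f_i$.

*Notation.* We write $\Pi_{\mathcal X}$ for the Euclidean projection and $c^+=\max\{c,0\}$. For quantities $b_u$ indexed by agents, $b(S)=\sum_{u\in S}b_u$. The estimate of agent $i$ at the start of round $T$ is $x_i(T)$, and

$$\mathrm{err}(T)=\max_{i\in\mathcal L}\|x_i(T)-x^\star_{\mathcal L}\|^2 .$$

This dominates the average over agents that is bounded in [3].

### A. Trust values

A *link* is an ordered pair $(i,j)$ with $i\in\mathcal L$ and $j\in\mathcal N_i$. It is legitimate if $j\in\mathcal L$ and malicious otherwise. Let $m$ be the number of links. In round $t\ge0$, agent $i$ observes a trust value $\alpha_{ij}(t)\in[0,1]$ for each neighbor $j$.

**Assumption 1.** The observations are mutually independent. For some $E\in(0,1/2)$, their means are at least $1/2+E$ on legitimate links and at most $1/2-E$ on malicious links.

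In the notation of [3], one may take $E=\min\{E_{\mathcal L},-E_{\mathcal M}\}$. Define

$$\beta_{ij}(t)=\sum_{k=0}^{t-1}\Big(\alpha_{ij}(k)-\frac12\Big),\qquad I=-\frac12\ln(1-4E^2)\ge 2E^2,\qquad s_E=\ln\frac{1+2E}{1-2E}.$$

*Discussion:* Independence across links is also assumed in [6]. If the observations are only independent over time on each link, Theorems 1 and 2 hold with $r$ replaced by $1$, by the same proofs.

### B. The behavior of agents

Rounds are synchronous. In each round, every agent sends one message to each neighbor, and the receiver knows the label of the sender. Legitimate agents know $n$, $\mathcal X$, and the constants $\mu,L$ below.

Malicious agents may collude, know all observations, and send arbitrary, different messages to different neighbors. A missing or malformed message is replaced by a fixed default. No signatures are used.

### C. Assumptions on connectivity and objective functions

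**Assumption 2.** The subgraph $\mathbb G_{\mathcal L}$ induced by $\mathcal L$ is connected.

In the upper bounds we take $|\mathcal L|\ge2$. Let $D$ be the diameter of $\mathbb G_{\mathcal L}$ and $\lambda\ge1$ its edge connectivity. Let $\nu$ be the least number of legitimate neighbors of a malicious agent that has at least one, with $\nu=\infty$ if there is no such agent. Set

$$r=\min\{\lambda,\nu\}.$$

**Assumption 3.** The set $\mathcal X\subset\mathbb R^d$ is compact and convex, and $\|x\|\le\eta$ on $\mathcal X$.

**Assumption 4.** Each $f_i$ is differentiable. On $\mathcal X$, the average $f$ is $\mu$-strongly convex and has an $L$-Lipschitz gradient.

Assumption 4 is weaker than its counterpart in [3], which imposes these properties on every $f_i$. Put

$$\kappa=\frac L\mu,\qquad G=\max_{x\in\mathcal X}\|\nabla f(x)\|,\qquad \Gamma=1+\frac{G}{\mu\eta},\qquad a=\frac1{4D\sqrt\kappa}.$$

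### D. Research objectives

**Objective 1:** Classify all neighbors with error exponent $rI$.

**Objective 2:** Bound $\mathbf E[\mathrm{err}(T)]$ with exponent $\min\{rI,a\}$.

**Objective 3:** Determine whether any protocol can improve on $rI$.

## III. Algorithm

Time is divided into epochs of $\tau=4n^2$ rounds. Two tasks run side by side in each epoch. An *audit* computes the trusted neighborhoods for the next epoch, while the optimization uses those of the previous audit.

### A. The vote

Consider an epoch that starts at time $t$. The audit uses the frozen values $\beta_{uv}=\beta_{uv}(t)$. In the first round, each agent $u$ sends $\beta_{uv}$ to each neighbor $v$, receives a number $\hat\beta_{vu}$ from $v$, and sets the capacity

$$w_{uv}=\big(\min\{\beta_{uv},\hat\beta_{vu}\}\big)^+ .$$

Thus $w_{uv}=w_{vu}$ when both agents are legitimate.

A *vote about $j$* is run by the agents other than $j$, and it does not use the edges at $j$. Agent $u$ has a real input $b_u$, a height $h_u$, and flows $\varphi_{uv}$. Its *load* is, at every moment,

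$$q_u=-b_u-\sum_{v\in\mathcal N_u\setminus\{j\}}\varphi_{uv}.$$

Load represents evidence for the outcome $-1$. An agent rises when it cannot dispose of its load.

**Algorithm 1** (the vote about $j$, at agent $u$). All heights, announced heights and flows start at $0$. Repeat the following for $\tau-1$ rounds.

1. *Push.* Go through the neighbors $v\ne j$ whose last announced height is less than $h_u$. For each in turn, increase $\varphi_{uv}$ by $\min\{q_u^+,\,w_{uv}-\varphi_{uv}\}$.
2. *Raise.* If $q_u$ is still positive, increase $h_u$ by $1$.
3. *Send.* Tell each neighbor $v\neq j$ the current height and the amount just pushed to $v$.
4. *Receive.* For each neighbor $v\ne j$, clip the amount it announces to $[0,w_{uv}+\varphi_{uv}]$ and subtract the result from $\varphi_{uv}$.

Output $+1$ if $h_u<n$, and $-1$ otherwise.

### B. The trusted neighborhoods

The audit runs one vote about each $j\in\mathbb V$, all in parallel. The inputs are $b_u=\beta_{uj}$ if $j\in\mathcal N_u$, and $b_u=0$ otherwise. During the next epoch, agent $i$ trusts a neighbor $j$ exactly when its output in the vote about $j$ was $+1$. In the first epoch it trusts nobody.

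We call an audit *correct* if it makes every legitimate agent trust exactly its legitimate neighbors.

### C. The optimization step

Each agent stores $x_i,y_i,z_i\in\mathcal X$, initialized arbitrarily. Let $\vartheta=1/\sqrt\kappa$.

**Algorithm 2** (one epoch of optimization). Only messages from trusted neighbors are used, and received points are projected onto $\mathcal X$.

1. For $n$ rounds, flood the smallest label together with the distance to it. The owner of this label is the root. Every other agent takes as its parent the trusted neighbor of smallest label that is one step closer to the root.
2. For $n$ rounds, announce the parents and flood the largest distance $R$, clipped to $\{1,\dots,n-1\}$.
3. Perform $J=\lfloor(\tau-2n)/(2R)\rfloor$ iterations of $2R$ rounds each. Let $(y,z)$ be the root's pair. In the first $R$ rounds, $y$ and $p=(y+\vartheta z)/(1+\vartheta)$ travel down the tree, and each agent, including the root, sets $x_i=y$. In the next $R$ rounds, partial sums of the $\nabla f_i(p)$ and counts of agents travel up. The root forms the average gradient $g$ and replaces its pair by

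$$z'=\Pi_{\mathcal X}\Big((1-\vartheta)z+\vartheta p-\frac\vartheta\mu\, g\Big),\qquad y'=(1-\vartheta)y+\vartheta z'. \tag{1}$$

The tree is discarded at the end of the epoch, and a step that cannot be carried out is skipped. After an incorrect audit, the tree and $g$ may be meaningless. All we use about such epochs is that $x_i,y_i,z_i$ remain in $\mathcal X$.

Each message of the full protocol contains $O(d+n)$ numbers. This is the same order as in [4], whereas [3] sends $d+1$ numbers.

## IV. Learning the Sets of Trusted Neighbors

For a link $\ell=(u,v)$, define the misleading evidence

$$\xi_\ell(t)=\begin{cases}-\beta_{uv}(t),&v\in\mathcal L,\\ \phantom{-}\beta_{uv}(t),&v\in\mathcal M.\end{cases}$$

The rule of [2]–[4] errs as soon as one $\xi_\ell$ is positive. We show that the audit errs only if some $r$ links have a nonnegative sum.

For $1\le k\le m$ and $c\ge0$, let $T_f(k,c)$ be the least integer $t\geq 0$ such that $\sum_{\ell\in F}\xi_\ell(t')<-ck$ for all $t'\ge t$ and all sets $F$ of $k$ links.

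**Lemma 1.** *Under Assumption 1, for every integer $t\ge0$,*

$$\Pr\big(T_f(k,c)>t\big)\le\binom mk e^{s_Eck}\,e^{-kIt}.$$

*In particular, $T_f(k,c)$ is almost surely finite.*

The proof is in Appendix A.

We turn to the vote about $j$. Let $U=\mathcal L\setminus\{j\}$, so that $|U|\le n-1$. For $u\in U$ and $S\subseteq U$, put

$$M_u=\sum_{v\in(\mathcal N_u\cap\mathcal M)\setminus\{j\}}w_{uv},\qquad w(\partial S)=\sum_{u\in S}\ \sum_{v\in\mathcal N_u\cap (U\setminus S)}w_{uv}.$$

**Proposition 1.** *Let $\sigma\in\{-1,+1\}$, and suppose that*

$$\sigma\, b(S)+w(\partial S)>M(S)\qquad\text{for every nonempty }S\subseteq U. \tag{2}$$

*Then every $u\in U$ outputs $\sigma$, whatever the malicious agents send.*

*Proof.* In this proof, $t=0,1,\dots$ numbers the rounds of the vote, and an argument $t$ refers to the start of round $t$. Heights and raises always refer to members of $U$.

*Invariants.* The bound $|\varphi_{uv}|\le w_{uv}$ holds at all times, by steps 1 and 4. At the start of each round we also have the following.

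- (P1) $\varphi_{uv}=-\varphi_{vu}$ for adjacent $u,v\in U$.
- (P2) If $h_u>0$, then $q_u\ge0$.
- (P3) If $u,v\in U$ are adjacent and $h_u\ge h_v+2$, then $\varphi_{uv}=w_{uv}$.

For (P1), only the higher of $u,v$ can push to the other in a given round. Since $w_{uv}=w_{vu}$, that push is not clipped.

For (P2), the load is positive at the first raise. Afterwards, pushing cannot make it negative and receiving cannot decrease it.

For (P3), suppose $h_u(t+1)\ge h_v(t+1)+2$. Then $h_u(t)>h_v(t)$, so $v$ does not push to $u$ in round $t$. If $u$ is raised in round $t$, it has saturated its edge to $v$. Otherwise $h_u(t)\ge h_v(t)+2$, and the edge was already saturated by induction.

*The case $\sigma=+1$.* Suppose that some height reaches $n$. Since $|U|\le n-1$, some level $k\in\{0,\dots,n-1\}$ is then unoccupied. The set $S=\{u\in U:h_u>k\}$ is nonempty, and (P1)–(P3) give

$$0\le q(S)\le-b(S)-w(\partial S)+M(S).$$

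This contradicts (2). Hence all outputs are $+1$.

*The case $\sigma=-1$.* Suppose that some $u_0\in U$ finishes with height below $n$. Its height is then below $n$ throughout. Define

$$\tilde q_u=-b_u-M_u-\sum_{v\in\mathcal N_u\cap U}\varphi_{uv}.$$

This is the load that $u$ would have if it had saturated all its malicious links. It always satisfies $\tilde q_u\le q_u$, and only pushes within $U$ change it. For $k\ge-1$, let

$$S_k(t)=\{u\in U:h_u(t)\le k\},\qquad \Phi_k(t)=\sum_{u\in S_k(t)}\tilde q_u(t).$$

In particular $\Phi_{-1}(t)=0$. We need two facts.

(A) *If $S_k(t)\ne\emptyset$ and level $k$ is unoccupied at time $t$, then $\Phi_k(t)>0$.*

Let $S=S_k(t)$. By (P3), every edge from $U\setminus S$ to $S$ is saturated toward $S$. Thus $\Phi_k(t)=-b(S)-M(S)+w(\partial S)$, which is positive by (2).

(B) *If $k\ge0$ and no agent of height $k$ or $k-1$ is raised in round $t$, then $\Phi_{k-1}(t+1)\ge\Phi_k(t)$.*

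Here $S_{k-1}(t+1)=S_{k-1}(t)$; call this set $S$. Let $u$ have height $k$, and let $\delta_u$ be the total that it pushes to members of $U$ in round $t$. All of $\delta_u$ goes to $S$. Since $u$ is not raised, its load after step 1 is at most $0$, and so $\tilde q_u(t)-\delta_u\le0$. No member of $S$ pushes to $U\setminus S$. Therefore

$$\Phi_{k-1}(t+1)\ge\Phi_{k-1}(t)+\sum_{u:\,h_u(t)=k}\delta_u\ge\Phi_k(t).$$

We now find a run of rounds in which (B) can be iterated. For $s\in\{0,\dots,4n(n-1)\}$, let *diagonal $s$* consist of the pairs $(t,k)$ with

$$t+k=s+2n-1,\qquad 0\le k\le2n-1.$$

These pairs have $0\le t\le4n^2-2n-1$, so their rounds all belong to the vote. Call a diagonal *blocked* if, for one of its pairs $(t,k)$, an agent of height $k$ or $k-1$ is raised in round $t$.

One raise blocks at most two diagonals. Only raises from the heights $0,\dots,2n-1$ matter, and there are at most $2n(n-1)$ of them. Since there are $4n(n-1)+1$ diagonals, one is not blocked. Fix it.

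For each $u$, the quantity $t+h_u(t)$ is strictly increasing in $t$. Hence $h_u(t)=k$ holds for at most one pair on the diagonal. The diagonal has $n$ pairs with $k\ge n$, while $|U|\le n-1$. So for one of these pairs, level $k$ is unoccupied at time $t$.

As $u_0\in S_k(t)$, fact (A) gives $\Phi_k(t)>0$. Applying (B) along the rest of the diagonal gives $\Phi_{-1}(t+k+1)>0$, a contradiction. ∎

Next we derive (2) from the trust observations.

**Lemma 2.** *Let $k\le\lambda$, and suppose that at the start of the epoch every set of $k$ links has a negative $\xi$-sum. Let $j$ be legitimate or have at least $k$ legitimate neighbors. Suppose that $\sigma b_u=-\xi_{(u,j)}$ for $u\in U\cap\mathcal N_j$, and $b_u=0$ for all other $u\in U$. Then (2) holds.*

*Proof.* Fix a nonempty $S\subseteq U$. Let $F$ consist of the following distinct links:

- the links $(u,j)$ with $u\in S$;
- for each edge between $S$ and $U\setminus S$, an orientation $\ell$ with the smaller value of $\beta$, so that the capacity of the edge is at least $-\xi_\ell$;
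- the links $(u,v)$ with $u\in S$, $v\in\mathcal M\setminus\{j\}$ and $\xi_{(u,v)}>0$.

A malicious link $\ell$ has capacity at most $\xi_\ell^+$. Hence

$$\sigma b(S)+w(\partial S)-M(S)\ge-\sum_{\ell\in F}\xi_\ell. \tag{3}$$

If $S\ne\mathcal L$, then $F$ contains a link for each edge between $S$ and $\mathcal L\setminus S$. It therefore contains at least $\lambda$ legitimate links. If $S=\mathcal L$, then $j$ is malicious and $F$ contains all links into $j$.

In both cases $|F|\ge k$. Averaging over the $k$-element subsets of $F$ shows that its sum is negative, so (3) gives (2). ∎

**Corollary 1.** *Every audit that starts at a time $t\ge T_f(r,0)$ is correct.*

*Proof.* Let $j$ have a legitimate neighbor. Take $\sigma=+1$ if $j\in\mathcal L$, and $\sigma=-1$ otherwise. Then $\sigma\beta_{uj}=-\xi_{(u,j)}$. Apply Lemma 2 with $k=r$, and then Proposition 1. ∎

## V. Asymptotic Convergence to the Optimal Point

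We use the following standard estimate [12], [13], which is proved in Appendix B for completeness.

**Lemma 3.** *Let $V(y,z)=f(y)-f(x^\star_{\mathcal L})+\frac\mu2\|z-x^\star_{\mathcal L}\|^2$. If $y,z\in\mathcal X$ and $g=\nabla f(p)$, then (1) satisfies $V(y',z')\le(1-\vartheta)V(y,z)$.*

**Theorem 1.** *Let Assumptions 1–4 hold. Let $T_f\ge 0$ be any integer such that all audits that start at or after $T_f$ are correct. Then, for all $T\ge0$,*

$$\mathrm{err}(T)\le4\eta^2\min\big\{1,\ \Gamma e^{-a(T-T_f+1-4\tau)}\big\}. \tag{4}$$

*In particular, $\limsup_{T\to\infty}T^{-1}\ln\mathrm{err}(T)\le-a$ almost surely.*

*Proof.* The bound $4\eta^2$ always holds. Since $\Gamma\ge1$, we may assume $T\ge T_f-1+4\tau$. Number the epochs from $0$ and let $K=\lceil T_f/\tau\rceil+1$. Then

$$(K+2)\tau\le T_f-1+4\tau\le T.$$

From epoch $K$ on, Algorithm 2 runs on exactly $\mathbb G_{\mathcal L}$. It builds the same tree in each epoch, with depth $R\le D\le n-1$, and it computes $g=\nabla f(p)$ exactly. Moreover,

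$$2RJ>\tau-2n-2R\ge4n^2-4n+2\ge2n^2,$$

so $J\ge\tau/(4D)$.

Let $(y^k,z^k)$ be the root's pair after $k$ iterations, counted from the start of epoch $K$. Whatever happened earlier, $y^0,z^0\in\mathcal X$, and so $V(y^0,z^0)\le2\eta G+2\mu\eta^2$. Strong convexity and Lemma 3 give

$$\|y^k-x^\star_{\mathcal L}\|^2\le\frac2\mu V(y^k,z^k)\le4\eta^2\Gamma e^{-k/\sqrt\kappa}.$$

By time $T$, a total of $N=\lfloor T/\tau\rfloor-K\ge2$ epochs have been completed since the start of epoch $K$. Thus each $x_i(T)$ equals some $y^k$ with

$$k\ge NJ-1\ge(N-1)J\ge\frac{T-(K+2)\tau}{4D}\ge\frac{T-T_f+1-4\tau}{4D}.$$

This proves (4). By Corollary 1 we may take $T_f=T_f(r,0)$, which is almost surely finite by Lemma 1. ∎

## VI. Finite Time Analysis: Expected Convergence Rate

### A. Convergence rate without knowledge of the graph

The following theorem is the main result.

**Theorem 2.** *Let Assumptions 1–4 hold, and define*

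$$\theta=\min\Big\{rI,\ \frac1{4D\sqrt\kappa}\Big\},\qquad T_1=16n^2+\frac{\ln(em/r)}{I}+4D\sqrt\kappa\,\ln\Gamma .$$

*For every initialization, every behavior of the malicious agents, and every $T\ge T_1$,*

$$\mathbf E\Big[\max_{i\in\mathcal L}\|x_i(T)-x^\star_{\mathcal L}\|^2\Big]\le4\eta^2\big(1+\theta(T-T_1)\big)\,e^{-\theta(T-T_1)}. \tag{5}$$

*Discussion:* Since $1+x\le2e^{x/2}$, the error is at most $4\eta^2\varepsilon$ after $T_1+(2/\theta)\ln(2/\varepsilon)$ rounds. The bound of [3] needs order $1/\varepsilon$ rounds.

For an illustration, take $15$ mutually adjacent legitimate agents, with every malicious agent adjacent to all of them. Let $\kappa=1$ and $E=0.05$. Then $r=14$ and $\theta\approx0.070$, while the single-link exponent is $I\approx0.005$.

*Proof.* Put $T_f=T_f(r,0)$ and $t_1=\ln(em/r)/I$. By Lemma 1 and $\binom mr\le(em/r)^r$, for real $x\ge0$,

$$\Pr(T_f-1>x)=\Pr(T_f>\lfloor x\rfloor+1)\le e^{-rI(x-t_1)}.$$

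Hence $T_f-1$ is stochastically dominated by $t_1+Y_1$, where $Y_1$ is exponential with rate $rI$.

Let $Y_2$ be exponential with rate $a$, independent of $T_f$ and $Y_1$. For every real $x$, we have $\min\{1,e^{-ax}\}=\Pr(Y_2>x)$. Taking expectations in (4) therefore gives

$$\mathbf E[\mathrm{err}(T)]\le4\eta^2\Pr\Big(Y_2+T_f-1>T-4\tau-\frac{\ln\Gamma}a\Big)\le4\eta^2\Pr(Y_1+Y_2>T-T_1).$$

Both rates are at least $\theta$. The sum of two independent exponential variables of rate $\theta$ exceeds $x\ge0$ with probability $(1+\theta x)e^{-\theta x}$. This proves (5). ∎

### B. Convergence rate with a known connectivity bound

A malicious agent with a single legitimate neighbor makes $r=1$. This dependence on the adversary disappears if the agents know an integer $\lambda_0$ with $1\le\lambda_0\le\lambda$. The audit that starts at time $t$ is then replaced by the following.

1. Each agent $j$ forms a report. For every $v\in\mathbb V$, the report contains a nearest integer to $\beta_{jv}(t)$, or a symbol for "not a neighbor." It is encoded in $n\lceil\log_2(t+3)\rceil$ signs, which are sent to the neighbors in the first round of the epoch.
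2. For every $j$ and every position in its report, the agents run a vote about $j$, all in parallel. A neighbor $u$ that received the sign $\sigma$ uses $b_u=\sigma\beta_{uj}$. All other agents use $b_u=0$.
3. Agent $i$ decodes its outputs, together with its own report, into a weighted directed graph on $\mathbb V$. An invalid entry gives no arc. Let $H_k(i,j)$ be the largest $h$ for which this graph has $k$ arc-disjoint paths from $i$ to $j$ with all weights at least $h$. Set $H_k(i,j)=-\infty$ if there are no $k$ arc-disjoint paths. Agent $i$ trusts a neighbor $j$ exactly when $\sum_{k=1}^{\lambda_0}H_k(i,j)\ge0$.

Messages now contain $O(d+n^2\log(t+3))$ numbers. The values $H_k$ are computed locally in polynomial time by maximum flows.

**Theorem 3.** *With this audit, Theorem 2 holds with $r$ replaced by $\lambda_0$ and with $T_1$ increased by $s_E/(2I)$, for every value of $\nu$.*

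*Proof.* We show that the audit is correct whenever $t\ge T_f(\lambda_0,1/2)$.

By Lemma 2 and Proposition 1, every legitimate agent decodes the report of every other legitimate agent correctly. So, in the graph of agent $i$, the arcs with tails in $\mathcal L$ are exactly the links, with their true rounded weights. Rounding changes each $\xi_\ell$ by at most $1/2$. Hence any $\lambda_0$ legitimate links have positive total weight, and any $\lambda_0$ malicious links have negative total weight.

Let $j\in\mathcal L$. By Menger's theorem, $\mathbb G_{\mathcal L}$ contains $\lambda_0$ edge-disjoint paths from $i$ to $j$. Let $c_1\ge\dots\ge c_{\lambda_0}$ be their smallest weights. Then $H_k(i,j)\ge c_k$. The $c_k$ are weights of distinct legitimate links, so their sum is positive and $j$ is trusted.

Let $j\in\mathcal M$. If some $H_k(i,j)$ with $k\le\lambda_0$ is $-\infty$, then $j$ is rejected. Otherwise, $k$ arc-disjoint paths leave $\mathcal L$ through $k$ distinct malicious links. Thus $H_k(i,j)$ is at most the $k$th largest weight of a malicious link. The sum is negative, and again $j$ is rejected.

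Now repeat the proof of Theorem 2 with $T_f=T_f(\lambda_0,1/2)$. The factor $e^{s_E\lambda_0/2}$ in Lemma 1 adds $s_E/(2I)$ to $t_1$. ∎

## VII. Optimality of the Convergence Rate

### A. A lower bound for every protocol

The next bound allows randomization, unlimited messages and computation, and full knowledge of $\mathbb G$ and $E$.

**Theorem 4.** *Let $S\subsetneq S'\subseteq\mathbb V$ be nonempty sets that induce connected subgraphs, with $k$ edges between $S$ and $S'\setminus S$. Let $\mathcal X$ have diameter $\Delta>0$. Let the observations be Bernoulli with mean $1/2+E$ on legitimate links and $1/2-E$ on malicious links.*

*For every protocol, there are two instances on $\mathbb G$ with quadratic objectives, one with $\mathcal L=S$ and one with $\mathcal L=S'$, such that for each $T\ge1$ at least one of them satisfies*

$$\mathbf E[\mathrm{err}(T)]\ge\frac{\Delta^2}{4n^2}\cdot\frac{e^{-I(kT+1)}}{\sqrt{2(kT+1)}}.$$

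*Proof.* Choose $x',x''\in\mathcal X$ at distance $\Delta$. Assign $f_u(x)=\frac\mu2\|x-x'\|^2$ to $u\in S$, and $f_u(x)=\frac\mu2\|x-x''\|^2$ to $u\in S'\setminus S$. The optimal points of the two instances are $\Delta|S'\setminus S|/|S'|\ge\Delta/n$ apart.

In both instances, the agents outside $S'$ send default messages. When $\mathcal L=S$, the malicious agents in $S'\setminus S$ follow the protocol with their assigned functions. They draw fictitious observations from the distributions that they would see if $\mathcal L=S'$.

Fix $i\in S$. In both instances, $x_i(T)$ is the same function of the private randomness and of the real or fictitious observations made before time $T$. The distributions of these inputs differ only in the $N=kT$ observations that $S$ makes of $S'\setminus S$.

Write $P$ and $Q$ for the two Bernoulli distributions, and let $O_N=\int\min\{dP^{N},dQ^{N}\}$. The squared distances from any point to the two optimal points sum to at least $\Delta^2/(2n^2)$. So the two expected errors sum to at least $\Delta^2O_N/(2n^2)$.

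The overlap $O_N$ is nonincreasing in $N$. Let $N'\in\{N,N+1\}$ be even. Counting only the sequences with $N'/2$ ones gives

$$O_N\ge\binom{N'}{N'/2}\Big(\frac14-E^2\Big)^{N'/2}\ge\frac{e^{-IN'}}{\sqrt{2N'}},$$

where we used $\binom{N'}{N'/2}\ge2^{N'}/\sqrt{2N'}$. The claim follows. ∎

Say that a protocol *guarantees the exponent $\theta$* on a class of instances if

$$\liminf_{T\to\infty}-\frac1T\ln\mathbf E[\mathrm{err}(T)]\ge\theta$$

for every instance in the class and every malicious behavior.

**Corollary 2.** *Fix $E,\mu,L$, a set $\mathcal X$ with more than one point, and integers $k\ge1$, $n\ge k+2$ and $D_0\ge2$. Suppose that $kI\le1/(4D_0\sqrt\kappa)$. On the class of instances with $r\ge k$ and $D\le D_0$, the largest exponent that any protocol guarantees is exactly $kI$. The same holds on the larger class with $\lambda\ge k$ and $D\le D_0$.*

*Proof.* Theorem 2 attains $kI$ on the first class, and Theorem 3 with $\lambda_0=k$ attains it on the second.

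For the converse, let $S$ be a clique of $k+1$ agents. Let $S'$ add one agent adjacent to $k$ of them, and leave all other agents isolated. Both instances of Theorem 4 have $r=\lambda=k$ and $D\le2$. One of them satisfies the lower bound for infinitely many $T$. ∎

*Discussion:* Every network belongs to a pair of the kind in Theorem 4 with $k=r$. If $r=\lambda$, take $S'=\mathcal L$ and let $S$ be one side of a minimum cut. If $r=\nu$, take $S=\mathcal L$ and add a malicious agent that attains $\nu$.

We do not claim that the term $1/(4D\sqrt\kappa)$ is optimal in fixed dimension. Its order agrees with the lower bound of [14], which concerns unconstrained, infinite-dimensional problems and methods whose iterates stay in the span of past information.

### B. Known observation distributions

Suppose that the observations have a known distribution $P$ on legitimate links and $Q\neq P$ on malicious links, and that $P$ and $Q$ are mutually absolutely continuous. Let $\psi(s)=\int dP^s\,dQ^{1-s}$. The Chernoff information is $C=-\ln\psi(s^\star)$, where $s^\star$ minimizes $\psi$ on $[0,1]$.

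**Corollary 3.** *Replace $\alpha-\frac12$ by $\ln\frac{dP}{dQ}(\alpha)$ in the definition of $\beta$. Then Theorem 2 holds with $I$ replaced by $C$ and $\ln(em/r)$ replaced by $(m\ln2)/r$. The first assertion of Corollary 2 also holds with $C$ in place of $I$.*

*Proof.* In an audit, each set $F$ in (3) contains at least $\lambda$ legitimate links or at least $\nu$ malicious links. So the audit is correct if all sets of these two kinds have negative sums.

For $s\in[0,1]$, an increment $X$ of $\xi_\ell$ satisfies $\mathbf E[e^{sX}]=\psi(1-s)$ on a legitimate link, and $\mathbf E[e^{sX}]=\psi(s)$ on a malicious link. Both values are at most $1$, by Hölder's inequality.

Apply the argument of Appendix A with $s=1-s^\star$ for sets of the first kind and $s=s^\star$ for sets of the second. The probability that one of these sets has a nonnegative sum at some time $t'\ge t$ is at most $2^me^{-rCt}$. The proof of Theorem 2 now applies.

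For the converse, use Chernoff's theorem [15], which gives $O_N=e^{-NC+o(N)}$, in the proof of Theorem 4. ∎

## VIII. Conclusions

Pooling trust observations multiplies their error exponent by a minimum cut of the network, even under a malicious majority. Together with an accelerated method that recovers from any feasible state, this gives the exponent $\min\{rI,1/(4D\sqrt\kappa)\}$ for the mean squared error. The exponent is exactly optimal when trust is the bottleneck. The best constant in the other regime remains open. So does the extension to directed graphs, since the vote uses each edge in both directions.

## Appendix A

*Proof of Lemma 1.* An increment $X$ of $\xi_\ell$ lies in $[-\frac12,\frac12]$ and has mean at most $-E$. By convexity of the exponential,

$$\mathbf E[e^{s_EX}]\le\Big(\frac12-E\Big)e^{s_E/2}+\Big(\frac12+E\Big)e^{-s_E/2}=\sqrt{1-4E^2}=e^{-I}.$$

Fix a set $F$ of $k$ links. By independence, $Z(t)=\exp\big(s_E\sum_{\ell\in F}\xi_\ell(t)\big)$ is a nonnegative supermartingale with $\mathbf E[Z(t)]\le e^{-kIt}$. The maximal inequality for nonnegative supermartingales gives

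$$\Pr\big(Z(t')\ge e^{-s_Eck}\text{ for some }t'\ge t\big)\le e^{s_Eck}\,\mathbf E[Z(t)].$$

A union bound over the $\binom mk$ sets $F$ completes the proof. ∎

## Appendix B

*Proof of Lemma 3.* Write $x^\star=x^\star_{\mathcal L}$, $c=(1-\vartheta)z+\vartheta p$, and $\hat f(x)=f(p)+\langle\nabla f(p),x-p\rangle$. The definition of $p$ gives $y'-p=\vartheta(z'-c)$. Since $L\vartheta^2=\mu$, smoothness yields

$$f(y')\le(1-\vartheta)\hat f(y)+\vartheta\hat f(z')+\frac\mu2\|z'-c\|^2 .$$

The point $z'$ minimizes the $\mu$-strongly convex function $\vartheta\hat f(x)+\frac\mu2\|x-c\|^2$ over $\mathcal X$. Hence

$$\vartheta\hat f(z')+\frac\mu2\|z'-c\|^2\le\vartheta\hat f(x^\star)+\frac\mu2\|x^\star-c\|^2-\frac\mu2\|x^\star-z'\|^2 .$$

Convexity gives $\hat f(y)\le f(y)$ and $\|x^\star-c\|^2\le(1-\vartheta)\|x^\star-z\|^2+\vartheta\|x^\star-p\|^2$. Strong convexity gives $\hat f(x^\star)+\frac\mu2\|x^\star-p\|^2\le f(x^\star)$. Combining these inequalities,

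$$f(y')+\frac\mu2\|z'-x^\star\|^2\le(1-\vartheta)\Big(f(y)+\frac\mu2\|z-x^\star\|^2\Big)+\vartheta f(x^\star).$$

Subtract $f(x^\star)$ from both sides. ∎
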